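\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{times}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^\top}
\newcommand{\op}{\mathrm{op}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\MG}{\mathfrak{M}_{\mathrm{G}}}
\newcommand{\mloc}{\mathcal{M}_K^{\mathrm{loc}}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

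\title{Minimax Rates for Sub-Gaussian Covariance Estimation with Adversarial Corruption under Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Frobenius-norm estimation of a covariance matrix in a star-shaped set $K\subseteq\R^{n\times n}$ of well-conditioned matrices. The $N$ observations come from an unknown sub-Gaussian distribution, and an adversary replaces a fraction $\varepsilon\le 1/4$ of them. Suppose that $K$ has diameter of order $\sqrt n$, as it does whenever the scale of the data is unknown. For all $N\le e^{\sqrt n}$ we prove that
\[
\inf_{\hat\Sigma}\sup_{P}\sup_{\mathcal C}\E\|\hat\Sigma(\mathcal C(\tilde X))-\Sigma\|_F^2\;\asymp\;\delta^{\star2}+\frac nN+n\varepsilon^2,
\]
where $\delta^\star$ solves the local entropy equation of the Gaussian problem. Thus dropping Gaussianity costs $n$ additional parameters, whatever the constraint. We also give bounds for all $N$ and all star-shaped sets, and show that the formula fails by a power of $n$ for tails $e^{-t^\nu}$ with $1\le\nu<2$.

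The main step is a substitute for the Hanson--Wright inequality that holds for every sub-Gaussian vector $X$, with dimension-free constants. The matrix $XX\T$ is the sum of a matrix of bounded operator norm and a matrix that is dominated, in the convex order, by centered Wishart noise.
\end{abstract}

\tableofcontents

\section{Introduction}

Estimating a large covariance matrix requires structural assumptions, and a useful estimator must tolerate data that depart from the model. Ozminkowski, Jiang and Neykov \cite{OJN} recently gave a theory that handles general structure together with adversarial outliers. They showed that the local metric entropy of a star-shaped constraint set determines the minimax Frobenius error, up to a logarithm of the corruption level. Their uncorrupted observations must be exactly Gaussian. The corresponding theory for means needs no such assumption \cite{PN,PPN}, and we ask what remains true for covariances without it.

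We assume only that the uncorrupted observations satisfy
\begin{equation}\label{eq:sg}
\E e^{\ip{v}{X}}\le e^{\tau^2\|v\|_2^2/2}\qquad\text{for all }v\in\R^n .
\end{equation}
Such a vector is centered, and we call it \emph{$\tau$-sub-Gaussian}. An unknown mean can be removed by differencing pairs of observations and dividing by $\sqrt2$. This preserves $\tau$ and the covariance, at the cost of a factor of two in $N$ and $\varepsilon$.

The difficulty is that \eqref{eq:sg} controls linear forms, while covariance matrices are compared through quadratic forms. For Gaussian data, $\Var(X\T AX)\lesssim\|A\|_F^2$. Under \eqref{eq:sg} this bound can fail by a factor of $n$: multiply a standard Gaussian vector by a random scalar in $\{1,2\}$ and take $A=I$. Repeating the Gaussian argument with the worst-case variance would \emph{multiply} the entropy by $n$. We show that it suffices to \emph{add} $n$, and that this is optimal (Theorem \ref{thm:main}).

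The reason is a structural fact about sub-Gaussian vectors (Theorem \ref{thm:decomp}). One can always write
\begin{equation}\label{eq:intro}
XX\T=W+\xi,\qquad 0\preceq\xi\preceq C\tau^2I,
\end{equation}
where $W$ satisfies every convex inequality satisfied by $C\tau^2(GG\T-I)$, with $G$ standard Gaussian. So a bounded random covariance, as in the example above, is the only obstruction to Gaussian bounds for quadratic forms.

\subsection{Related Literature}

\subsubsection{Mean estimation}

Neykov \cite{Ney} characterized the minimax rate of the Gaussian sequence model over bounded convex sets by a local entropy equation. Prasadan and Neykov \cite{PN} treated star-shaped sets, adversarial corruption and sub-Gaussian noise. Peng, Prasadan and Neykov \cite{PPN} allowed noise with only a finite covariance, and Peng and Neykov \cite{PeN} followed the Gaussian rate up to the breakdown point. In these results the noise class affects the corruption term and the required sample size, but the entropy term keeps its Gaussian form. For covariances, we find that the tails change the rate even without corruption.

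\subsubsection{Covariance estimation}

The closest work is \cite{OJN}. For Gaussian data it places the minimax risk between $(\delta^{\star2}\vee\varepsilon^2)\wedge d^2$ and $(\delta^{\star2}\vee\varepsilon^2\log^2(1/\varepsilon))\wedge d^2$, where $d$ is the diameter of $K$. It assumes that $N$ exceeds the largest local log-entropy of $K$. Chen, Gao and Ren \cite{CGR} obtained operator-norm rates for several structured classes under Huber contamination. Their modulus of continuity argument underlies our lower bounds for corruption.

Outside the Gaussian family, the operator norm is well understood for unconstrained matrices \cite{AZ}. Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT} used Talagrand's comparison theorem to obtain efficient robust estimators for all sub-Gaussian laws, again with spectral guarantees. Frobenius guarantees typically use a particular structure, such as low rank \cite{MW}, or a particular family, such as elliptical laws \cite{Nov}.

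\subsubsection{Relevant results from the uncorrupted regime}

The Hanson--Wright inequality holds for vectors with independent sub-Gaussian coordinates \cite{RV} and under convex concentration \cite{Ada}. Under \eqref{eq:sg} alone, Hsu, Kakade and Zhang \cite{HKZ} proved an uncentered upper tail bound for positive semidefinite forms. Analyses of structured estimators therefore tend either to work entry by entry, as for thresholding \cite{BL}, or to assume a Hanson--Wright condition, as for Kronecker models \cite{PR}.

Our proof of \eqref{eq:intro} builds on two recent ideas. Van Handel \cite{vH}, using a tensorization argument of J.~Liu, strengthened Talagrand's comparison theorem \cite{Tal} to a domination in the convex order. Hua, Song and Tudose \cite{HST}, in their solution of Talagrand's convexity problem, realized this domination by a coupling with log-concave conditional laws. Lemmas \ref{lem:cx} and \ref{lem:coupling} are versions of these results, which we prove for completeness. To our knowledge, the decomposition \eqref{eq:intro} and its statistical consequences are new.

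\subsection{Notation and Definitions}

We write $\ip AB=\tr(A\T B)$. The Frobenius, operator and Schatten norms are $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_{S_p}$. Balls, distances and diameters refer to the Frobenius norm. The letter $G$ denotes a standard Gaussian vector, and $[N]=\{1,\dots,N\}$. The letter $C$ denotes an absolute constant that may change from line to line. We read $\varepsilon\log(1/\varepsilon)$ as $0$ when $\varepsilon=0$.

For a symmetric matrix $\Delta$, let $\Delta_r$ be obtained by keeping the $r$ eigenvalues of largest absolute value. Ties are broken so that $(-\Delta)_r=-\Delta_r$. By von Neumann's trace inequality,
\begin{equation}\label{eq:rnorm}
\|B\|_{(r)}\coloneqq\|B_r\|_F=\max\{\ip BA:\ \operatorname{rank}A\le r,\ \|A\|_F\le1\},
\end{equation}
so $\|\cdot\|_{(r)}$ is a norm.

\begin{definition}[Star-shaped sets]
A set $K$ is star-shaped with center $\Sigma_\ast\in K$ if the contraction $\Sigma\mapsto\Sigma_\ast+t(\Sigma-\Sigma_\ast)$ maps $K$ into itself for every $t\in[0,1]$.
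\end{definition}

\begin{definition}[Local metric entropy]
Fix $c\ge4$. Let $\mloc(\delta,c)$ be the largest number of points of $K$, at mutual distances at least $\delta/c$, that lie in one ball of radius $\delta$ centered in $K$. With the convention $\sup\emptyset=0$, set
\[
\delta^\star=\sup\Big\{\delta>0:\ \frac{N\delta^2}{\tau^4}\le\log\mloc(\delta,c)\Big\}.
\]
\end{definition}

\begin{definition}[Spectral profile]
For $\eta\ge0$ and $r\in[n]$, set
\[
\omega(\eta)=\sup\{\|\Delta\|_F:\ \Delta\in K-K,\ \|\Delta\|_\op\le\eta\},\qquad
b_r=\sup_{\Delta\in K-K}\|\Delta-\Delta_r\|_F .
\]
\end{definition}

Note that $b_n=0$. A contraction multiplies all differences by $t$. Hence, for star-shaped $K$, the function $\delta\mapsto\mloc(\delta,c)$ is non-increasing, and
\begin{equation}\label{eq:omega}
\omega(t\eta)\ge t\,\omega(\eta)\qquad(0\le t\le1).
\end{equation}

\subsection{Problem Set-Up}

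\paragraph*{Conditions}
\begin{enumerate}[label=(\arabic*)]
\item\label{c:first} The uncorrupted observations $\tilde X_1,\dots,\tilde X_N\in\R^n$ are independent, with a common unknown $\tau$-sub-Gaussian law $P$.
\item The covariance $\Sigma$ of $P$ belongs to a known star-shaped set $K$ of diameter $d$.
\item\label{c:eig} Every matrix in $K$ is symmetric with eigenvalues in $[c_0,c_1]$, where $0<c_0<c_1\le\tau^2/2$.
\item\label{c:last} We observe $(X_1,\dots,X_N)=\mathcal C(\tilde X)$. The possibly randomized adversary $\mathcal C$ knows $P$, the sample and the estimator. It replaces at most $k=\lfloor\varepsilon N\rfloor$ observations, where $\varepsilon\in[0,1/4]$.
\end{enumerate}
The numbers $\tau$ and $\varepsilon$ are known. The minimax risk is
\[
\MM=\inf_{\hat\Sigma}\sup_P\sup_{\mathcal C}\E\|\hat\Sigma(\mathcal C(\tilde X))-\Sigma\|_F^2 .
\]
Let $\MG$ be the minimax risk over the same set $K$ for $N$ uncorrupted Gaussian observations. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $c,c_0,c_1,\tau$ unless we say otherwise.

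\begin{remark}
The lower eigenvalue bound and the factor $1/2$ in Condition \ref{c:eig} are used only for lower bounds. The upper bound needs just $0\preceq\Sigma\preceq\tau^2I$ on $K$, which holds for the covariance of every $\tau$-sub-Gaussian law.
\end{remark}

\subsection{Organization}

Section \ref{sec:lower} states the lower bounds. Section \ref{sec:upper} describes the estimator, proves \eqref{eq:intro} and derives the upper bound. Section \ref{sec:rate} combines the two sides. Section \ref{sec:examples} treats sparse, multi-spiked and linear covariance models, and shows that heavier tails change the rate. Proofs that do not follow their statements are in the appendices.

\section{Lower Bound}\label{sec:lower}

The first bound uses only Gaussian laws and is the Fano argument of \cite{OJN}.

\begin{lemma}\label{lem:fano}
Under Conditions \ref{c:first}--\ref{c:last}, $\MM\ge\MG\gtrsim\delta^{\star2}$.
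\end{lemma}

The second bound uses mixtures of two Gaussians. A small change in the mixing weight moves all the eigenvalues of the covariance at once. As a result, two covariance matrices that are close in \emph{operator} norm cannot be distinguished.

\begin{lemma}\label{lem:mix}
Under Conditions \ref{c:first}--\ref{c:last},
\[
\MM\gtrsim\omega\big(\varepsilon+N^{-1/2}\big)^2\gtrsim d^2\Big(\varepsilon^2+\frac1N\Big).
\]
\end{lemma}

The third bound shows that the logarithm in the upper bound of \cite{OJN} is needed for sub-Gaussian data.

\begin{lemma}\label{lem:log}
Assume Conditions \ref{c:first}--\ref{c:last}. If $avv\T\in K-K$ for a unit vector $v$ and some $a>0$, then $\MM\gtrsim a^2\wedge\varepsilon^2\log^2(1/\varepsilon)$.
\end{lemma}

The three proofs are in Appendix \ref{app:lower}.

\section{Upper Bound}\label{sec:upper}

We run a tournament, in the manner of Birg\'e \cite{Bir}, on the sample covariance of every large subsample. We then select a set of observations on which these tournaments agree. This second step follows the resilience principle of Steinhardt, Charikar and Valiant \cite{SCV}. The decomposition \eqref{eq:intro} depends on the unknown law and enters only the analysis.

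\subsection{Algorithm}

Fix $r\in[n]$ and put $\delta=2\delta^\star\vee(\tau^2/\sqrt N)$. Let $\net$ be a maximal subset of $K$ whose points are at mutual distances at least $\delta$. It is finite, and every point of $K$ is within $\delta$ of it. Let $\mathcal V$ be the family of subsets of $[N]$ of size $N-2k$.

\begin{definition}[Tournament]
Given a symmetric matrix $S$ and $\Sigma',\Sigma''\in\net$, say that $\Sigma'$ \emph{beats} $\Sigma''$ at $S$ if
\[
\Big\langle S-\frac{\Sigma'+\Sigma''}2,\ (\Sigma'-\Sigma'')_r\Big\rangle\ge0 .
\]
Let $T_S(\Sigma'')$ be the largest distance from $\Sigma''$ to a point of $\net$ that beats it.
\end{definition}

Every point beats itself, and in each pair at least one point beats the other. When $r=n$, the winner is the point closer to $S$.

\begin{algorithm}[htbp]
\caption{Subsample tournament estimator}\label{alg}
\begin{algorithmic}[1]
\FORALL{$V\in\mathcal V$}
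\STATE $S_V\leftarrow|V|^{-1}\sum_{i\in V}X_iX_i\T$;
\STATE $\hat\Sigma_V\leftarrow$ a minimizer of $T_{S_V}$ over $\net$;
\ENDFOR
\STATE Choose $\hat U\subseteq[N]$ of size $N-k$ that minimizes the diameter of $\{\hat\Sigma_V:V\in\mathcal V,\ V\subseteq\hat U\}$;
\RETURN $\hat\Sigma=\hat\Sigma_V$ for the first $V\in\mathcal V$ contained in $\hat U$.
\end{algorithmic}
\end{algorithm}

All choices in Algorithm \ref{alg} are made from finite sets, and ties are broken in a fixed order.

\subsection{A decomposition for sub-Gaussian vectors}

We use Talagrand's comparison theorem in the following form \cite{Tal}; see also \cite[Section 8.6]{Ver}. There is an absolute constant $L\ge1$ such that, in any dimension, every $\tau$-sub-Gaussian vector $X$ and every finite set $T$ satisfy
\begin{equation}\label{eq:tal}
\E\max_{t\in T}\ip tX\le L\tau\,\E\max_{t\in T}\ip tG .
\end{equation}
From now on, $\kappa=4L^2\tau^2$.

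\begin{theorem}[Decomposition]\label{thm:decomp}
Let $X\in\R^n$ be $\tau$-sub-Gaussian with covariance $\Sigma$. There are symmetric matrices $W$ and $\xi$, both measurable functions of $X$, such that $XX\T=W+\xi$ and:
\begin{enumerate}[label=(\roman*)]
\item $0\preceq\xi\preceq\kappa I$ almost surely;
\item $\E\Phi(W)\le\E\Phi\big(\kappa(GG\T-I)\big)$ for every real convex function $\Phi$ on symmetric matrices.
\end{enumerate}
In particular $\E W=0$ and $\E\xi=\Sigma$. Moreover, for symmetric $A$,
\begin{equation}\label{eq:hw}
\log\E e^{\ip AW}\le2\kappa^2\|A\|_F^2\qquad\text{whenever }\|A\|_\op\le\frac1{4\kappa}.
\end{equation}
\end{theorem}

We need two lemmas, proved in Appendix \ref{app:upper}. The second writes $X$ as a conditional mean of a Gaussian vector, and also controls the conditional covariance.

\begin{lemma}[cf.\ \cite{vH}]\label{lem:cx}
If $X$ is $\tau$-sub-Gaussian and $f$ is a maximum of finitely many affine functions, then $\E f(X)\le\E f(L\tau G)$.
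\end{lemma}

\begin{lemma}[cf.\ \cite{HST}]\label{lem:coupling}
If $X$ is $\tau$-sub-Gaussian and takes finitely many values, then it can be coupled with $G$ so that
\[
X=\sqrt\kappa\,\E[G\mid X]\qquad\text{and}\qquad\Cov(G\mid X)\preceq I .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:decomp}]
Suppose first that $X$ takes finitely many values. Under the coupling of Lemma \ref{lem:coupling},
\[
XX\T=\kappa\,\E[G\mid X]\,\E[G\mid X]\T
=\underbrace{\kappa\,\E[GG\T-I\mid X]}_{W}+\underbrace{\kappa\big(I-\Cov(G\mid X)\big)}_{\xi}.
\]
Property (i) holds because $0\preceq\Cov(G\mid X)\preceq I$. Property (ii) is the conditional Jensen inequality.

In general, take increasing finite $\sigma$-fields $\mathcal F_m$ that generate $\sigma(X)$, and let $X^{(m)}=\E[X\mid\mathcal F_m]$. These vectors are $\tau$-sub-Gaussian by Jensen's inequality, and they converge to $X$ in $L^4$. Let $W^{(m)}+\xi^{(m)}$ be their decompositions.

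The $\sigma(X)$-measurable matrices satisfying (i) form a closed, bounded, convex subset of $L^2$. Hence a subsequence of $\xi^{(m)}$ converges weakly to some $\xi$ in this set. Along that subsequence, $W^{(m)}$ converges weakly to $W=XX\T-\xi$. For convex Lipschitz $\Phi$, the functional $W\mapsto\E\Phi(W)$ is convex and continuous on $L^2$, and therefore weakly lower semicontinuous. This gives (ii) for such $\Phi$. Every real convex function is an increasing limit of convex Lipschitz functions, so (ii) follows by monotone convergence.

Linear functions $\Phi$ give $\E W=0$. For \eqref{eq:hw}, take $\Phi=e^{\ip A\cdot}$, diagonalize $A$, and use $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$.
\end{proof}

The theorem has two consequences that do not involve $K$. The first says that the Gaussian variance bound fails in fewer than $n$ of the $n(n+1)/2$ matrix directions. The second determines the worst-case error of the sample covariance in every norm.

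\begin{corollary}\label{cor:quad}
\begin{enumerate}[label=(\roman*)]
\item If $X$ is $\tau$-sub-Gaussian and $A_1,\dots,A_p$ are orthonormal symmetric matrices, then
\[
\sum_{j=1}^p\Var(X\T A_jX)\le\kappa^2(4p+2n).
\]
Consequently, $\Var(X\T AX)\le6\kappa^2\|A\|_F^2$ on a subspace of symmetric matrices of codimension less than $n$.
\item For any seminorm $\|\cdot\|$ on symmetric matrices and any $N$,
\[
\sup_P\E\Big\|\frac1N\sum_i\tilde X_i\tilde X_i\T-\Sigma\Big\|
\asymp\E\Big\|\frac1N\sum_iG_iG_i\T-I\Big\|+\sup_\xi\E\Big\|\frac1N\sum_i(\xi_i-\E\xi_i)\Big\|,
\]
with absolute constants. Here $P$ ranges over $1$-sub-Gaussian laws, and the last supremum is over i.i.d.\ random matrices with $0\preceq\xi_i\preceq I$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\Pi$ be the orthogonal projection onto the span of the $A_j$. The sum is at most $2\E\|\Pi W\|_F^2+2\E\|\xi-\Sigma\|_F^2$. The two expectations are at most $2\kappa^2p$ and $\kappa^2n$. Taking $p=n$ shows that the covariance operator of $XX\T$ cannot have $n$ eigenvalues larger than $6\kappa^2$.

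(ii) For the upper bound, decompose each observation and apply the triangle inequality. Then use Theorem \ref{thm:decomp}(ii) to replace the independent matrices $W_i$ one at a time. For the lower bound, take $\tilde X_i=G_i$ and then $\tilde X_i=\xi_i^{1/2}G_i$, with $\xi_i$ independent of $G_i$. In the second case, apply Jensen's inequality conditionally on the $\xi_i$.
\end{proof}

\subsection{Estimation error bounds}

In this subsection $K$ is any star-shaped subset of $\{0\preceq\Sigma\preceq\tau^2I\}$. Decompose the uncorrupted observations as $\tilde X_i\tilde X_i\T=W_i+\xi_i$, and let $\bar W_V$ and $\bar\xi_V$ be the averages over $V$. Fix $\Sigma_0\in\net$ within $\delta$ of $\Sigma$, and define
\[
Z=\max_{V\in\mathcal V}\ \max_{\Delta\in\net-\Sigma_0}\Big\{\ip{\bar W_V}{\Delta_r}-\tfrac18\|\Delta\|_F^2\Big\},
\qquad
\beta=\max_{V\in\mathcal V}\|\bar\xi_V-\Sigma\|_{(r)} .
\]
The variable $Z$ requires a union bound over $\net$, but it involves only the part of the noise that satisfies \eqref{eq:hw}. The variable $\beta$ involves the other part, and it requires no union bound. This is why the entropy and the dimension add.

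\begin{lemma}\label{lem:Z}
$\E Z\le C\big(\delta^2+\tau^4\varepsilon^2\log^2(1/\varepsilon)\big)$.
\end{lemma}

\begin{lemma}\label{lem:beta}
$\E\beta^2\le C\tau^4r\big(\varepsilon^2+\log(en/r)/N\big)$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $K\subseteq\{0\preceq\Sigma\preceq\tau^2I\}$ be star-shaped, let $\varepsilon\le1/4$ and let $r\in[n]$. For every $N\ge1$, every $\tau$-sub-Gaussian law with covariance $\Sigma\in K$, and every adversary, Algorithm \ref{alg} satisfies
\[
\E\|\hat\Sigma-\Sigma\|_F^2\le C\Big\{\delta^{\star2}+b_r^2+\tau^4\Big(\frac{r\log(en/r)}N+r\varepsilon^2+\varepsilon^2\log^2\frac1\varepsilon\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
Let $V\in\mathcal V$ contain no corrupted index, so that $S_V=\bar W_V+\bar\xi_V$. Suppose that $\Sigma_0+\Delta\in\net$ beats $\Sigma_0$ at $S_V$. Since $\ip\Delta{\Delta_r}=\|\Delta_r\|_F^2$, we obtain from \eqref{eq:rnorm} that
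\begin{align*}
\tfrac12\|\Delta_r\|_F^2&\le\ip{\bar W_V}{\Delta_r}+\ip{\bar\xi_V-\Sigma}{\Delta_r}+\ip{\Sigma-\Sigma_0}{\Delta_r}\\
&\le Z+\tfrac18\|\Delta\|_F^2+(\beta+\delta)\|\Delta_r\|_F\\
&\le Z+\tfrac18\|\Delta\|_F^2+(\beta+\delta)^2+\tfrac14\|\Delta_r\|_F^2 .
\end{align*}
Also $\|\Delta\|_F^2\le\|\Delta_r\|_F^2+b_r^2$. Therefore
\[
T_{S_V}(\Sigma_0)^2\le R_0^2\coloneqq2b_r^2+8Z+8(\beta+\delta)^2 .
\]
One of $\hat\Sigma_V$ and $\Sigma_0$ beats the other, so their distance is at most $T_{S_V}(\hat\Sigma_V)\vee T_{S_V}(\Sigma_0)\le R_0$. Thus $\|\hat\Sigma_V-\Sigma\|_F\le R\coloneqq R_0+\delta$ for all uncorrupted $V$ simultaneously.

Let $U_0$ be a set of $N-k$ uncorrupted indices. The estimates from its subsets have diameter at most $2R$, so the same is true for $\hat U$. The intersection $\hat U\cap U_0$ has at least $N-2k$ elements, and hence contains some $V_0\in\mathcal V$. It follows that
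\[
\|\hat\Sigma-\Sigma\|_F\le\|\hat\Sigma-\hat\Sigma_{V_0}\|_F+\|\hat\Sigma_{V_0}-\Sigma\|_F\le3R .
\]
Now square, take expectations, and apply Lemmas \ref{lem:Z} and \ref{lem:beta} with $\delta^2\le4\delta^{\star2}+\tau^4/N$.
\end{proof}

\section{Combined minimax rate}\label{sec:rate}

Condition \ref{c:eig} gives $d^2\le c_1^2n$. Given $a>0$, we say that $K$ has \emph{full diameter} if $d^2\ge an$. If $K$ contains both $\Sigma$ and $(1+t)\Sigma$, this holds with $a=t^2c_0^2$. So it holds for every constraint that leaves the scale of the data uncertain by a fixed factor.

We say that $K$ is \emph{closed under clipping} if $\Sigma_\ast+f_\eta(\Sigma-\Sigma_\ast)\in K$ for all $\Sigma\in K$ and $\eta>0$. Here $f_\eta$ clips each eigenvalue to $[-\eta,\eta]$. Schatten balls centered at $\Sigma_\ast$ have this property.

\begin{theorem}\label{thm:main}
Assume Conditions \ref{c:first}--\ref{c:last}.
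\begin{enumerate}[label=(\roman*)]
\item For all $K$, $N$, $n$ and $\varepsilon$,
\begin{align*}
\MM&\gtrsim\delta^{\star2}+\omega\big(\varepsilon+N^{-1/2}\big)^2,\\
\MM&\lesssim\Big(\delta^{\star2}+\varepsilon^2\log^2\frac1\varepsilon+\min_{r\in[n]}\Big\{b_r^2+r\varepsilon^2+\frac{r\log(en/r)}N\Big\}\Big)\wedge d^2 .
\end{align*}
\item Let $K$ have full diameter. Suppose that $\varepsilon\le1/N$ or $\varepsilon\ge e^{-\sqrt n}$, which is automatic when $N\le e^{\sqrt n}$. Then
\[
\MM\;\asymp\;\delta^{\star2}+\frac nN+n\varepsilon^2\;\asymp\;\MG+\frac nN+n\varepsilon^2 .
\]
\item Let $K$ have full diameter, and let $avv\T\in K-K$ for a unit vector $v$. Then, for all $N$, $n$ and $\varepsilon$,
\[
\MM\;\asymp\;\delta^{\star2}+\frac nN+n\varepsilon^2+\varepsilon^2\log^2\frac1\varepsilon ,
\]
and $\delta^{\star2}$ may again be replaced by $\MG$.
\item If $K$ is closed under clipping, then
\[
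\MM\lesssim\delta^{\star2}+\omega\Big(\varepsilon+\sqrt{\log(en)/N}\Big)^2+\varepsilon^2\log^2\frac1\varepsilon .
\]
\end{enumerate}
In (ii) and (iii) the constants also depend on $a$.
\end{theorem}

\begin{remark}
Parts (ii) and (iii) can be used without computing an entropy. They convert a known Gaussian minimax rate for uncorrupted data into the minimax rate for corrupted sub-Gaussian data. No part of the theorem requires a minimum sample size.
\end{remark}

\begin{proof}
(i) Combine Lemmas \ref{lem:fano} and \ref{lem:mix} with Theorem \ref{thm:upper}. The bound $d^2$ holds because $\hat\Sigma\in K$.

(ii) Take $r=n$ in the upper bound. If $\varepsilon\le1/N$, then $\varepsilon^2\log^2(1/\varepsilon)\le\varepsilon\le1/N$. If $\varepsilon\ge e^{-\sqrt n}$, then $\varepsilon^2\log^2(1/\varepsilon)\le n\varepsilon^2$. In both cases, Lemmas \ref{lem:fano} and \ref{lem:mix} give
\[
\MM\lesssim\delta^{\star2}+\frac nN+n\varepsilon^2\lesssim\MG+\frac nN+n\varepsilon^2\lesssim\MM .
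\]

(iii) Argue in the same way, keeping the logarithmic term and matching it with Lemma \ref{lem:log}.

(iv) Let $\eta=\varepsilon+\sqrt{\log(en)/N}$ and $w=\omega(\eta)$. By closure under clipping, the eigenvalues $\lambda_i$ of any $\Sigma-\Sigma_\ast$ satisfy $\sum_i(\lambda_i^2\wedge\eta^2)\le w^2$. At most $w^2/\eta^2$ of them exceed $\eta$ in absolute value, and the squares of the others sum to at most $w^2$. So each element of $K-K$ is within $2w$ of a matrix of rank at most $r=n\wedge2\lfloor w^2/\eta^2\rfloor$. If $r=0$, then $d\le2w$. Otherwise $b_r\le2w$ and $r\eta^2\le2w^2$. In either case the claim follows from (i).
\end{proof}

\section{Examples}\label{sec:examples}

The first two examples extend those of \cite{OJN}. The third shows the effect of the tails. All proofs are in Appendix \ref{app:ex}.

\subsection{Covariance matrices with rows in an $\ell_q$ ball}

For $q\in[0,1]$, consider the class of Bickel and Levina \cite{BL} with bounded spectrum,
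\[
\mathcal U_q(s)=\Big\{\Sigma:\ \max_i\sum_j|\sigma_{ij}|^q\le s,\ \ c_0I\preceq\Sigma\preceq c_1I\Big\}.
\]
When $q=0$, the sum counts the nonzero entries.

\begin{corollary}\label{cor:lq}
Let $K=\mathcal U_q(s)$ with $s\ge c_1^q$ and $n\ge2$. With constants that also depend on $q$, for all $N$ and $\varepsilon$,
\[
\frac{\MM}n\asymp\frac{\MG}n+\frac1N+\varepsilon^2+\frac{\varepsilon^2\log^2(1/\varepsilon)}n,
\qquad
\frac{\MG}n\lesssim s\Big(\frac{\log n}N\Big)^{1-q/2}+\frac1N .
\]
\end{corollary}

The corruption terms do not depend on the sparsity. For comparison, estimating each entry to accuracy $\varepsilon$ and then thresholding guarantees only $s\varepsilon^{2-q}$ per row. The Gaussian result for this class in \cite{OJN} assumes $N\gtrsim n^2$.

\subsection{Sparse multi-spiked covariance model}

\begin{corollary}\label{cor:spike}
Let $1\le r\le s\le n$ and $\tau\ge2$. Let $K$ consist of the matrices $I+B$, where $0\preceq B\preceq I$ has rank at most $r$ and at most $s$ nonzero rows. Then
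\[
\MG+\varepsilon^2\Big(r+\log^2\frac1\varepsilon\Big)\lesssim\MM\lesssim\frac{rs+s\log(en/s)}N+\varepsilon^2\Big(r+\log^2\frac1\varepsilon\Big).
\]
\end{corollary}

For $r=1$, the right side is the upper bound proved for Gaussian data in \cite{OJN}, where several spikes were left for future work. That bound therefore holds for all sub-Gaussian laws, and over this larger class its logarithm cannot be removed.

\subsection{Linear covariance models and heavier tails}

\begin{corollary}\label{cor:linear}
Let $\mathcal L$ be a $p$-dimensional space of symmetric matrices containing $I$, and let $K=\{\Sigma\in\mathcal L:c_0I\preceq\Sigma\preceq c_1I\}$. If $N\ge p$ and $\varepsilon$ is as in Theorem \ref{thm:main}(ii), then
\[
\MM\asymp\frac{p+n}N+n\varepsilon^2 .
\]
\end{corollary}

For instance, let $n=m^2$ and
\[
K_\otimes=\{\Theta\otimes I_m:\ I_m\preceq\Theta\preceq2I_m\}.
\]
Here $p=m(m+1)/2\le n$, so the uncorrupted sub-Gaussian rate is $n/N$ for $N\ge n$. Lowering the tail exponent by any fixed amount changes this rate polynomially.

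\begin{proposition}\label{prop:heavy}
There are absolute constants $C_0$ and $m_0$ with the following property. Let $\nu\in[1,2)$, $m\ge m_0$ and $n\le N\le n^2$. Consider the centered laws with covariance in $K_\otimes$ that satisfy
\[
\big(\E|\ip vX|^t\big)^{1/t}\le C_0\,t^{1/\nu}\|v\|_2\qquad\text{for all }t\ge2\text{ and }v\in\R^n .
\]
Even without corruption, the minimax risk over these laws is at least $n^{1/2+1/\nu}/(C_0N)$.
\end{proposition}

\section{Conclusions and Future Work}

For star-shaped classes of full diameter, the Gaussian entropy term remains valid for all sub-Gaussian distributions. In the range of Theorem \ref{thm:main}(ii), the additional risk from an unknown distribution and an adversary is of exact order $n/N+n\varepsilon^2$. Theorem \ref{thm:decomp} explains this, and Corollary \ref{cor:quad} applies to any analysis that bounds a norm of the sample covariance error.

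We have not determined the rate for every star-shaped set. The two bounds in Theorem \ref{thm:main}(i) can differ, for example when $K$ has small diameter but its differences have many moderate eigenvalues. Algorithm \ref{alg} takes exponential time and uses $\tau$ and $\varepsilon$. Finally, Proposition \ref{prop:heavy} shows that heavier tails need a different formula, and we do not know whether its exponent is the worst possible.

\subsection*{AI usage disclosure}
This manuscript, including its proofs, was produced by an AI system.

\newpage
\appendix

\section{Proofs for Section \ref{sec:lower} (lower bound)}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:fano}]
Gaussian laws with covariance in $K$ are $\tau$-sub-Gaussian, so $\MM\ge\MG$. Let $\Sigma,\Sigma'\in K$ and $\Delta=\Sigma-\Sigma'$. The two Kullback--Leibler divergences between $N(0,\Sigma)$ and $N(0,\Sigma')$ sum to
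\[
\tfrac12\tr(\Sigma^{-1}\Delta\Sigma'^{-1}\Delta)\le\frac{\|\Delta\|_F^2}{2c_0^2}.
\]
Let $\rho>0$ satisfy $N\rho^2/\tau^4\le\log M$, where $M=\mloc(\rho,c)$. Then $M\ge2$. Contract a local packing of size $M$ by the factor $t=c_0/(4\tau^2)$. The resulting points of $K$ have mutual distances in $[t\rho/c,2t\rho]$. The divergences between their $N$-sample laws are thus at most $\frac18\log M$.

Fano's inequality for $M\ge4$, and Pinsker's inequality for $M\in\{2,3\}$, show that every test among these laws has worst-case error probability at least $1/3$. Hence $\MG\ge t^2\rho^2/(12c^2)$. Take the supremum over $\rho$.
\end{proof}

For the other two lemmas, put $\alpha=(k+1)/(2N)$, so that $\varepsilon/2\le\alpha\le1/2$.

\begin{lemma}\label{lem:two}
Suppose that $P$ and $P'=(1-\alpha)P+\alpha Q$ are $\tau$-sub-Gaussian, with covariances $\Sigma,\Sigma'\in K$. Then $\MM\ge\|\Sigma-\Sigma'\|_F^2/8$.
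\end{lemma}

\begin{proof}
Given a sample from $P'$, draw the mixture labels from their conditional law. Replacing each point labelled $Q$ by a fresh draw from $P$ produces a sample $Y$ with law $P^{\otimes N}$. By Markov's inequality, at most $k$ points are replaced with probability at least $1/2$. On that event, let the adversary output $Y$. Since
\[
\|\hat\Sigma(Y)-\Sigma\|_F^2+\|\hat\Sigma(Y)-\Sigma'\|_F^2\ge\tfrac12\|\Sigma-\Sigma'\|_F^2,
\]
the uncorrupted risk under $P$ and the corrupted risk under $P'$ sum to at least $\|\Sigma-\Sigma'\|_F^2/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
A mixture of centered Gaussians whose covariances lie between $0$ and $2c_1I$ is $\tau$-sub-Gaussian. Let $\Sigma,\Sigma'\in K$ and $\Delta=\Sigma'-\Sigma$.

If $\|\Delta\|_\op\le c_0\alpha$, apply Lemma \ref{lem:two} with $P=N(0,\Sigma)$ and $Q=N(0,\Sigma+\Delta/\alpha)$. This gives $\MM\ge\omega(c_0\alpha)^2/8$.

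Next let $\theta=1/(4\sqrt N)$ and suppose that $\|\Delta\|_\op\le2c_0\theta$. With $\bar\Sigma=(\Sigma+\Sigma')/2$, define
\[
P_\pm=\frac{1\pm\theta}2\,N\Big(0,\bar\Sigma+\frac\Delta{2\theta}\Big)+\frac{1\mp\theta}2\,N\Big(0,\bar\Sigma-\frac\Delta{2\theta}\Big).
\]
These laws have covariances $\Sigma'$ and $\Sigma$. Their divergence is at most that of their mixing weights, which is $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$. By Pinsker's inequality, the $N$-sample laws are within $1/2$ in total variation. Le Cam's two-point bound then gives $\MM\gtrsim\omega(2c_0\theta)^2$.

These two bounds and \eqref{eq:omega} prove the first inequality of the lemma. The second follows from \eqref{eq:omega} and $\omega(c_1)=d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:log}]
Let $\lambda=\log(1/\alpha)\ge1/2$. Let $\zeta$ equal $1$ and $-1$ with probability $\alpha/2$ each, and $0$ otherwise. We claim that $\E e^{x\zeta}\le e^{x^2/\lambda}$. For $|x|\ge\lambda$, this follows from $|\zeta|\le1$. For $|x|\le\lambda$,
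\[
\E e^{x\zeta}=1+\alpha(\cosh x-1)\le1+\alpha\frac{x^2}{\lambda^2}(\cosh\lambda-1)\le1+\frac{x^2}{2\lambda^2}\le e^{x^2/\lambda}.
\]
Put $a'=a\wedge(c_1\alpha\lambda/2)$. By contraction, $K$ contains matrices $\Sigma$ and $\Sigma'=\Sigma+a'vv\T$. Let $P=N(0,\Sigma)$, and let $P'$ be the law of $\Sigma^{1/2}G+\sqrt{a'/\alpha}\,\zeta v$, with $\zeta$ independent of $G$. Then $P'$ has covariance $\Sigma'$ and has the form required by Lemma \ref{lem:two}. By the claim, it is $\sqrt{2c_1}$-sub-Gaussian. Hence $\MM\ge a'^2/8$. Finally, $\alpha\lambda\gtrsim\varepsilon\log(1/\varepsilon)$ because $\alpha\in[\varepsilon/2,1/2]$.
\end{proof}

\section{Proofs for Section \ref{sec:upper} (upper bound)}\label{app:upper}

\subsection{The coupling}

\begin{proof}[Proof of Lemma \ref{lem:cx}]
Write $f(x)=\max_j(\ip{t_j}x+a_j)$, and let $j(x)$ be the first maximizing index. Put $\bar a=\E a_{j(X)}$ and fix $\gamma>0$. Consider the nonempty finite set
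\[
T_m=\Big\{(t_{j_1},\dots,t_{j_m}):\ \sum_{i=1}^ma_{j_i}\ge m(\bar a-\gamma)\Big\}\subseteq\R^{nm}.
\]
Let $\mathbf X=(X_1,\dots,X_m)$ consist of independent copies of $X$. It is $\tau$-sub-Gaussian. By the law of large numbers, with probability tending to one,
\[
\frac1m\max_{t\in T_m}\ip t{\mathbf X}\ge\frac1m\sum_{i=1}^m\ip{t_{j(X_i)}}{X_i}.
\]
Both sides are bounded in $L^2$ uniformly in $m$. Therefore
\[
\liminf_{m\to\infty}\frac1m\E\max_{t\in T_m}\ip t{\mathbf X}\ge\E f(X)-\bar a .
\]
On the other hand, for $\mathbf G=(G_1,\dots,G_m)$, every $t\in T_m$ satisfies
\[
\ip t{L\tau\mathbf G}\le\sum_{i=1}^mf(L\tau G_i)-m(\bar a-\gamma).
\]
Applying \eqref{eq:tal} gives $\E f(X)\le\E f(L\tau G)+\gamma$. Let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
Let $Y=X/\sqrt\kappa$ take the distinct values $y_1,\dots,y_m$ with probabilities $p_j>0$. Since $2Y=X/(L\tau)$, Lemma \ref{lem:cx} gives $\E f(2Y)\le\E f(G)$ for every finite maximum $f$ of affine functions.

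For an $m$-tuple $u=(u_1,\dots,u_m)$ of affine functions on $\R^n$, define
\[
F(u)=\E\log\sum_je^{u_j(G)}-\sum_jp_ju_j(y_j),\qquad\psi(u)=\E\max_ju_j(G).
\]
Both $G$ and $Y$ are centered, so $F$ is unchanged when the same affine function is added to every $u_j$. To show that $F$ has a minimizer, we may therefore restrict it to the subspace where $\sum_jp_ju_j\equiv0$.

On this subspace $\sum_jp_ju_j(0)=0$, and hence
\[
2\sum_jp_ju_j(y_j)=\sum_jp_ju_j(2y_j)\le\E\max_ju_j(2Y)\le\psi(u).
\]
It follows that $F\ge\psi/2$ there. Also $\max_ju_j\ge0$ on this subspace, and $\psi(u)=0$ forces every $u_j$ to vanish. As $\psi$ is continuous and positively homogeneous, $F$ is coercive on the subspace. So $F$ has a global minimizer $u$.

Put $\pi_j=e^{u_j}/\sum_le^{u_l}$. We differentiate $F$ with respect to the coefficients of $u_j$, which is justified by dominated convergence. This gives
\[
\E\pi_j(G)=p_j,\qquad\E[G\pi_j(G)]=p_jy_j .
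\]
Given $G$, set $Y=y_j$ with probability $\pi_j(G)$. Then $Y$ has the required law, and $\E[G\mid Y]=Y$.

Given $Y=y_j$, the density of $G$ is proportional to $e^{-H}$, where
\[
H(g)=\tfrac12\|g\|_2^2-u_j(g)+\log\sum_le^{u_l(g)} .
\]
The last term is convex, so $\nabla^2H\succeq I$. The Brascamp--Lieb inequality \cite{BrL} states that $\Var\varphi\le\E\ip{\nabla\varphi}{(\nabla^2H)^{-1}\nabla\varphi}$ under such a density. Taking $\varphi$ linear gives $\Cov(G\mid Y)\preceq I$.
\end{proof}

\subsection{The two noise terms}

\begin{proof}[Proof of Lemma \ref{lem:Z}]
Write $\bar\varepsilon=\varepsilon\log(1/\varepsilon)$, and note that $\bar\varepsilon\ge\varepsilon$.

\medskip\noindent\textbf{Step 1: one direction.}
Let $A$ be symmetric, $J\subseteq[N]$ and $t>0$. By \eqref{eq:hw} and the Chernoff bound,
\begin{equation}\label{eq:bern}
\Prob\Big(\sum_{i\in J}\ip A{W_i}>\kappa\sqrt{8|J|t}\,\|A\|_F+8\kappa t\|A\|_\op\Big)\le e^{-t}.
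\end{equation}
Fix $\Delta\in\net-\Sigma_0$. Then $\|\Delta_r\|_F\le\|\Delta\|_F$ and $\|\Delta_r\|_\op\le\tau^2\wedge\|\Delta\|_F$.

Apply \eqref{eq:bern} first with $A=\Delta_r$ and $J=[N]$. Apply it next with $A=-\Delta_r$ to every set $J$ of size $2k$, using $t+3N\bar\varepsilon$ in place of $t$. There are at most $e^{3N\bar\varepsilon}$ such sets. In the term $(t+3N\bar\varepsilon)\|\Delta_r\|_\op$, use the bound $\tau^2$ for the part containing $t$ and the bound $\|\Delta\|_F$ for the rest.

A sum over $V$ is the sum over $[N]$ minus the sum over the complement of $V$, and $|V|\ge N/2$. Hence, with probability at least $1-2e^{-t}$,
\begin{align*}
\max_{V\in\mathcal V}\ip{\bar W_V}{\Delta_r}&\le C\tau^2\|\Delta\|_F\Big(\bar\varepsilon+\sqrt{\frac tN}\Big)+\frac{C\tau^4t}N\\
&\le\frac{\|\Delta\|_F^2}{16}+C_1\tau^4\Big(\bar\varepsilon^2+\frac tN\Big),
\end{align*}
where $C_1$ is an absolute constant.

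\medskip\noindent\textbf{Step 2: all directions.}
For $u>0$, take $t=u+N\|\Delta\|_F^2/(16C_1\tau^4)$. A union bound gives
\begin{equation}\label{eq:Ztail}
\Prob\Big(Z>C_1\tau^4\Big(\bar\varepsilon^2+\frac uN\Big)\Big)\le2e^{-u}\sum_{\Delta\in\net-\Sigma_0}\exp\Big(-\frac{N\|\Delta\|_F^2}{16C_1\tau^4}\Big).
\end{equation}
Let $h=N\delta^2/\tau^4\ge1$. Since $\delta>\delta^\star$, monotonicity gives $\mloc(\rho,c)\le e^h$ for all $\rho\ge\delta$. So the part of $K$ in a ball of radius $\rho\ge\delta$ centered in $K$ is covered by at most $e^h$ balls of radius $\rho/4$ centered in $K$. A ball of radius $\delta/4$ contains at most one point of $\net$. By iteration, at most $e^{(j+1)h}$ points of $\net$ lie within $4^j\delta$ of $\Sigma_0$.

The sum in \eqref{eq:Ztail} is therefore at most
\[
e^h+\sum_{j\ge1}\exp\Big\{h\Big(j+1-\frac{16^{j-2}}{C_1}\Big)\Big\}\le e^{Ch}.
\]
For the last inequality, note that $j+1-16^{j-2}/C_1\le C-j$ and $h\ge1$. Integrating \eqref{eq:Ztail} over $u$ yields $\E Z\le C\tau^4(\bar\varepsilon^2+h/N)$, which is the claim.
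\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:beta}]
The matrices $B_i=\xi_i-\Sigma$ are independent and centered, with $\|B_i\|_\op\le\kappa$. Let $\bar B$ be their average over $[N]$. Each $V\in\mathcal V$ omits $2k$ indices and has size at least $N/2$. Thus
\[
\beta\le2\|\bar B\|_{(r)}+4\varepsilon\kappa\sqrt r .
\]
For $p\ge2$, the Schatten class $S_p$ has type $2$ with constant at most $C\sqrt p$ \cite{BCL}. After symmetrization, this says that $\E\|\sum_iB_i\|_{S_p}^2\le Cp\sum_i\E\|B_i\|_{S_p}^2$. By H\"older's inequality,
\[
\E\|\bar B\|_{(r)}^2\le r^{1-2/p}\,\E\|\bar B\|_{S_p}^2\le\frac{Cp\kappa^2r}N\Big(\frac nr\Big)^{2/p}.
\]
Choose $p=2\log(en/r)$, so that $(n/r)^{2/p}\le e$.
\end{proof}

\section{Proofs for Section \ref{sec:examples} (examples)}\label{app:ex}

\begin{proof}[Proof of Corollary \ref{cor:lq}]
Contraction toward $c_0I$ does not increase the absolute value of any entry, so $K$ is star-shaped. It contains all diagonal matrices with entries in $[c_0,c_1]$. Theorem \ref{thm:main}(iii) gives the first claim. For the second, apply the same theorem with $\varepsilon=0$. It then suffices to show that $\delta^{\star2}\lesssim\rho^2+1/N$, where $t=\sqrt{(\log n)/N}$ and $\rho^2=nst^{2-q}$.

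If $q=0$, then $K$ lies in a union of at most $n^{2ns}$ subspaces of dimension at most $ns$. A volume argument gives $\log\mloc(\delta,c)\lesssim ns\log n=N\rho^2$ for all $\delta$.

If $q>0$, round each entry toward zero to a multiple of $t$. This moves a matrix in $K$ by at most $\rho$, because $\sum_{i,j}(\sigma_{ij}^2\wedge t^2)\le nst^{2-q}$. The rounded matrix is $t$ times an integer matrix $z$ with $\sum_{i,j}|z_{ij}|^q\le nst^{-q}$. For any $\lambda>0$, the number of such matrices is at most
\[
e^{\lambda nst^{-q}}\Big(1+2\sum_{j\ge1}e^{-\lambda j^q}\Big)^{n^2}.
\]
Take $\lambda=C_q\log n$ with $C_q$ large enough that the second factor is at most $e$. Points more than $2\rho$ apart have different roundings. Hence $\log\mloc(\delta,c)\le C_qN\rho^2+1$ for $\delta>2c\rho$, and the bound on $\delta^\star$ follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spike}]
The set $K$ is star-shaped with center $I$. It contains $I+e_1e_1\T$, and $\omega(\varepsilon)^2\ge r\varepsilon^2$. The lower bound follows from Lemmas \ref{lem:fano}--\ref{lem:log}.

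For the upper bound, fix the center of a ball and one of the $\binom ns$ possible supports for another point of $K$. Their difference has rank at most $2r$ and is supported on a fixed set of at most $2s$ rows and columns. By \cite[Lemma 3.1]{CP}, the $m\times m$ matrices of unit Frobenius norm and rank at most $l$ have a $\gamma$-net of size at most $(9/\gamma)^{(2m+1)l}$. Combining this with a grid for the norm gives
\[
\log\mloc(\delta,c)\lesssim rs+s\log(en/s)\qquad\text{for all }\delta .
\]
Apply Theorem \ref{thm:upper} with rank parameter $2r\wedge n$. Here $b_{2r\wedge n}=0$ and $r\log(en/r)\le s\log(en/s)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
The set $K$ is convex and has full diameter. It contains a ball of $\mathcal L$ of radius $(c_1-c_0)/2$. Volume comparisons give $\log\mloc(\delta,c)\le p\log(1+2c)$ for all $\delta$, and $\log\mloc(\delta,c)\ge p\log c$ for $\delta\le(c_1-c_0)/2$. So $\delta^{\star2}\asymp p/N$ when $N\ge p$. Apply Theorem \ref{thm:main}(ii).
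\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:heavy}]
Identify $\R^n$ with $\R^{m\times m}$, and let $l=\lceil m^{2-2/\nu}\rceil\le m$. Let $\Gamma\in\R^{m\times l}$ and $H\in\R^{l\times m}$ be independent standard Gaussian matrices. The event $E=\{\|\Gamma\|_\op\le3\sqrt m\}$ has probability at least $1-e^{-m/2}$. By rotation invariance, $\E[\mathbf 1_E\Gamma\Gamma\T]=l\gamma^{-2}I_m$ for a scalar $\gamma>0$, and $\gamma\le2$ when $m$ is large. The vector
\[
X=\frac\gamma{\sqrt l}\,\mathbf 1_E\,\Theta^{1/2}\Gamma H
\]
is centered and has covariance $\Theta\otimes I_m$.

\medskip\noindent\textbf{Step 1: moments.}
Let $v\in\R^{m\times m}$ with $\|v\|_F=1$. Given $\Gamma$, the variable $\ip vX$ is Gaussian with standard deviation
\[
\sigma=\frac{\gamma}{\sqrt l}\,\mathbf 1_E\,\|v\T\Theta^{1/2}\Gamma\|_F .
\]
The norm in this expression is a $\sqrt2$-Lipschitz function of $\Gamma$ with mean at most $\sqrt{2l}$. On $E$ it is at most $3\sqrt{2m}$. By Gaussian concentration, for $t\ge2$,
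\[
(\E\sigma^t)^{1/t}\le C\Big(1+\sqrt{\frac{t\wedge m}l}\Big)\le Ct^{1/\nu-1/2}.
\]
The last step uses $t\wedge m\le t^{2/\nu-1}m^{2-2/\nu}$. Hence $(\E|\ip vX|^t)^{1/t}\le Ct^{1/\nu}$, as required.

\medskip\noindent\textbf{Step 2: risk.}
Given $lN$ independent observations from $N(0,\Theta)$, we can generate $N$ copies of $X$ with the indicator omitted. Their joint law differs from that of $N$ copies of $X$ by at most $Ne^{-m/2}$ in total variation.

Projecting onto the convex set $K_\otimes$ does not increase the loss. We may therefore take $\hat\Sigma=\hat\Theta\otimes I_m\in K_\otimes$, whose loss is $m\|\hat\Theta-\Theta\|_F^2\le n$. Since $lN\ge m^2$, Lemma \ref{lem:fano} and the preceding volume comparison show that the Gaussian minimax risk for $\Theta$ is at least $m^2/(ClN)$. The minimax risk for $\Sigma$ is thus at least
\[
\frac{m^3}{ClN}-nNe^{-m/2}.
\]
We have $m^3/l\ge\frac12n^{1/2+1/\nu}$. Because $N\le m^4$, the second term is at most half of the first for all large $m$. This proves the proposition.
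\end{proof}

\end{document}
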